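\documentclass[graybox]{svmult}
\usepackage{amssymb,amstext,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title*{Superexponential decay of $m$-band depths of noisy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The $m$-band depth generated by $j$ random functions with values in $\R^d$ vanishes for absolutely continuous distributions if $j\leq dm$. We find how large it can be for noisy data if $j>dm$. Fix $d$, $m\geq2$ and $j>dm$, and let the functions be uniformly bounded random signals observed at $k$ time points with independent Gaussian errors of a fixed variance. (Only two bounds on the density are used.) Then the maximal depth and the expected volume of the $m$-band both equal $k^{-\gamma k}e^{O(k)}$, where $\gamma=d(m-1)/(j-dm)$. The sample size at which the empirical depth starts to distinguish between the sampled functions is $k^{\gamma k/(j+1)}e^{O(k)}$. The upper tail of the time-share is found with the same precision.}

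\section{Introduction}
\label{sec:introduction}

A simplicial-type depth of a function is the probability that it belongs to a region generated by $j$ independent random functions. The convex hull is too small for this purpose, while the band of L\'opez-Pintado and Romo \cite{lop:rom09} treats each time point separately. Cascos and Molchanov \cite{cas:mol} interpolated between the two. Their \emph{$m$-band} consists of the functions that agree with some convex combination of the generating functions at any $m$ time points.

For $\R^d$-valued functions with absolutely continuous marginals, the $m$-band depth is zero if $j\leq dm$, see \cite[Prop.~4]{cas:mol}. Its properties, including consistency on a finite grid, are therefore established in \cite{cas:mol} for $j>dm$. This leaves the question of how much depth is gained by passing the threshold.

The conventional band depth is known to degenerate for mixing sequences and for some Feller processes, see \cite{chak:chaud14} and, for related phenomena, \cite{kuel:zin13}. These are qualitative results on infinite time domains. For white noise on a grid of $k$ points, splitting the grid into independent blocks bounds the depth by $e^{-ck}$, and this is the correct order for $m=1$. On a grid, the $m$-band of real-valued functions is also the sparse closure of a polytope, whose Hausdorff distance to the polytope was studied in \cite{dey15}.

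We show that the decay is faster than exponential for every $m\geq2$, and we find its exponent. Fix $d$, $m\geq 2$ and $j>dm$. If the distribution $P$ has a density dominated by a product of fixed exponentially decaying factors, then
\begin{equation}
  \label{eq:main}
  \sup_f\bd_m^{(j)}(f;P)\leq (Ck^{-\gamma})^k,\qquad
  \gamma=\frac{d(m-1)}{j-dm}\,.
\end{equation}
A lower bound of the same form holds at each $f$ such that the density is at least $e^{-O(k)}$ in a uniform neighbourhood of $f$ of fixed radius. Both conditions hold for a bounded signal observed with Gaussian errors and for bounded $f$. The exponent vanishes for the conventional band, and its pole is the zero-depth threshold of \cite{cas:mol}. Under the same two conditions we determine, up to factors $e^{O(k)}$, the upper tail of the time-share, the expected volume of the $m$-band, and the sample size needed for the empirical depth to produce any ranking.

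The result belongs to the same family as Sylvester's problem. The probability that $k$ uniform points in a $D$-dimensional cube form an antichain is $k^{-k/(D-1)}e^{O(k)}$, as follows from Brightwell's count of linear extensions \cite{bri92}. B\'ar\'any \cite{bar01} showed that they are in convex position with probability $k^{-2k/(D-1)}e^{O(k)}$. These exponents agree with $\gamma$ for $d=1$ and $(m,j)=(2,D+1)$ and $(3,D+2)$, respectively. In both problems the points lie on a monotone or convex surface. Our proof uses no such description of the configurations.

Section~\ref{sec:subspaces} restates the problem in terms of random subspaces and gives the lower bound. The upper bound takes most of the work. Section~\ref{sec:separating} shows that a large enough independent sample from \emph{any} bounded density violates the band condition on many disjoint tuples. This step is modelled on balanced supersaturation in extremal combinatorics \cite{mor:sax16} and relies on a nonconcentration inequality of the type developed by Gressman \cite{gre22}. Section~\ref{sec:decay} deduces \eqref{eq:main} by an entropy argument related to the conditioning method of \cite{rag:tan12}.

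\section{Subspaces formed by samples of functions}
\label{sec:subspaces}

\subsubsection*{Bands and time share}

Fix integers $d\geq1$, $m\geq2$ and $j>dm$, and put
\begin{displaymath}
  q=d(m-1),\qquad r=j-dm,\qquad \gamma=q/r\,.
\end{displaymath}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,m,j$ and, once it has been introduced, on the constant $L$ from Section~\ref{sec:decay}. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$.

Let $T=\{1,\dots,k\}$ and let $\mathbb{E}$ be the space of functions $f:T\to\R^d$. Following \cite{cas:mol}, the \emph{time-share} $\TS_m(f;f_1,\dots,f_j)$ is the set of $(t_1,\dots,t_m)\in T^m$ such that
\begin{displaymath}
  (f(t_1),\dots,f(t_m))\in\conv\{(f_i(t_1),\dots,f_i(t_m)):\,i=1,\dots,j\}\,,
\end{displaymath}
and $\band_m(f_1,\dots,f_j)$ consists of all $f$ whose time-share is the whole of $T^m$. For independent $\xi_1,\dots,\xi_j$ with distribution $P$ and for $\eps\in[0,1]$, define
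\begin{displaymath}
  \bd^{(j)}_{m,\eps}(f;P)
  =\mathbf{P}\{\#\TS_m(f;\xi_1,\dots,\xi_j)\geq(1-\eps)k^m\}\,.
\end{displaymath}
The $m$-band depth $\bd_m^{(j)}(f;P)$ is the case $\eps=0$. The estimates will be expressed in terms of
\begin{displaymath}
  \rho=\rho(k,\eps)=(\eps+k^{1-m})^{d/r},\qquad\text{so that}\quad \rho(k,0)=k^{-\gamma}.
\end{displaymath}

\subsubsection*{Separating tuples}

Let $K=(0,\infty)^j$ be the open positive orthant.

\begin{definition}
  An $m$-tuple of linear subspaces of $\R^j$ is \emph{separating} if their sum meets $K$.
\end{definition}

\begin{proposition}
  \label{prop:dual}
  Let $X_t$ be the $d\times j$ matrix with columns $f_i(t)-f(t)$, $i=1,\dots,j$, and let $V_t\subset\R^j$ be its row space. Then $(t_1,\dots,t_m)\notin\TS_m(f;f_1,\dots,f_j)$ if and only if $(V_{t_1},\dots,V_{t_m})$ is separating.
\end{proposition}
\begin{proof}
  Stack $X_{t_1},\dots,X_{t_m}$ into one matrix. The origin is outside the convex hull of its columns if and only if some linear functional is positive on all columns. This means that a linear combination of the rows belongs to $K$.
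\end{proof}

Let $G$ be the Grassmannian of $d$-dimensional subspaces of $\R^j$, and let $\sigma$ be its rotation invariant probability measure. Let $\mathcal{G}_{k,\eps}$ be the set of $(V_1,\dots,V_k)\in G^k$ such that $(V_{t_1},\dots,V_{t_m})$ is separating for at most $\eps k^m$ elements of $T^m$, and put
\begin{displaymath}
  p_{k,\eps}=\sigma^k(\mathcal{G}_{k,\eps})\,.
\end{displaymath}
If the density of a random $d\times j$ matrix depends only on its norm, then its row space has distribution $\sigma$. In particular, $p_{k,0}$ is the $m$-band depth of the zero function with respect to the Gaussian white noise.

\subsubsection*{Functions close to the average}

The lower bound comes from samples whose average is close to $f$. Denote $e=j^{-1/2}(1,\dots,1)\in\R^j$.

\begin{proposition}
  \label{prop:lower}
  \begin{enumerate}
  \item There is a Borel set $\mathcal{X}\subset(\R^{d\times j})^k$ of Lebesgue measure at least $(ck^{-\gamma})^k$ such that each $(X_1,\dots,X_k)\in\mathcal{X}$ satisfies
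    \begin{displaymath}
      \|X_t\|\leq1,\qquad |X_te|\leq k^{-(m-1)/r},\qquad t\in T,
    \end{displaymath}
    and no $m$-tuple of the row spaces is separating.
  \item $p_{k,\eps}\geq(c\rho)^k$ for all $k\geq1$ and $\eps\in[0,1]$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Identify $X_t$ with the pair $(g_t,Y_t)$, where $g_t=X_te\in\R^d$ and $Y_t$ is the $d\times(j-1)$ matrix of the restriction of $X_t$ to $e^\perp$ in an orthonormal basis. For $A\subset T$ with $1\leq\#A\leq m$, let
  \begin{displaymath}
    s_A=\min\Big\{\Big|\sum_{t\in A}a_t^\top Y_t\Big|:\;a_t\in\R^d,\ \sum_{t\in A}|a_t|^2=1\Big\}\,.
  \end{displaymath}
  Suppose that $s_A\geq u>0$ and $|g_t|\leq u/j$ for $t\in A$. Then the sum of the row spaces of $X_t$, $t\in A$, misses $K$. Indeed, if $z=\sum a_t^\top X_t\in K$ with $\sum|a_t|^2=1$, then
  \begin{displaymath}
    u\leq s_A\leq|z|\leq z_1+\dots+z_j=\sqrt{j}\,\sum_{t\in A}\langle a_t,g_t\rangle
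    \leq\sqrt{jm}\,u/j<u\,.
  \end{displaymath}

  Let $Y_1,\dots,Y_k$ be independent and uniform in the ball of radius $1/2$. Then, for some $C_0\geq1$,
  \begin{equation}
    \label{eq:small}
    \mathbf{P}\{s_A<u\}\leq C_0u^r,\qquad u>0\,.
  \end{equation}
  It suffices to check this for standard Gaussian $Y_t$, whose density dominates the uniform one up to a constant. The number $s_A$ is at least $(dm)^{-1/2}$ times the smallest distance from one of the rows involved to the span of the others. Each such distance has a chi distribution with $j-d\,\#A\geq r$ degrees of freedom, which gives \eqref{eq:small}.

  There are at most $k^m$ sets $A$, and each of them meets at most $mk^{m-1}$ others. Put $x=1/(2mk^{m-1})$ and define $u$ by $C_0u^r=x/2$. Since $x/2\leq x(1-x)^{mk^{m-1}}$, the Lov\'asz local lemma \cite[Lemma~5.1.1]{alo:spe} shows that $s_A\geq u$ for all $A$ with probability at least $(1-x)^{k^m}\geq \exp(-k/m)$. Let $\mathcal{X}$ be defined by this event and the conditions $|g_t|\leq u/j$, $t\in T$. Its measure is at least $(cu^d)^k$, which proves the first statement. Taking $X_t$ uniform in the unit ball, we obtain $p_{k,\eps}\geq p_{k,0}\geq(ck^{-\gamma})^k$.

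  If $\eps>0$, define $u$ by $C_0u^r=\eps/2$ instead. By Markov's inequality, with probability at least $1/2$ at most $\eps k^m$ tuples satisfy $s_{\{t_1,\dots,t_m\}}<u$. Imposing $|g_t|\leq u/j$ again yields $p_{k,\eps}\geq(c\eps^{d/r})^k$. The larger of the two bounds gives the second statement.
\end{proof}

\section{Separating tuples under a bounded density}
\label{sec:separating}

\subsubsection*{Subspace determinants}

For $d$-dimensional subspaces $V_1,\dots,V_l$ of a Euclidean space, let $[V_1,\dots,V_l]$ be the $dl$-dimensional volume of the parallelepiped spanned by the union of their orthonormal bases. We write $[V_I]$ if the subspaces are indexed by a set $I$. The invariant probability measure on the $d$-dimensional subspaces of a Euclidean space $F$ is denoted by $\sigma_F$.

The next lemma is a nonconcentration inequality in the sense of Gressman. For $m=2$ it amounts to his determinantal isodiametric inequality \cite[Example~2]{gre22}. We follow his idea of examining the lowest order term on the diagonal, and shorten the argument by means of the Yomdin--Gromov lemma, see \cite{bin:nov21}. The latter states that an $M$-dimensional semialgebraic set $Z\subset[-1,1]^N$ is covered by the images of finitely many $C^q$ maps $(0,1)^M\to Z$ whose partial derivatives up to order $q$ are bounded by one. The number of maps is bounded in terms of $N$, $q$, and the number and degrees of the polynomials that define $Z$.

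\begin{lemma}
  \label{lem:det}
  Let $\dim F=dm$ and let $B$ be a Borel family of $d$-dimensional subspaces of $F$. If $[V_1,\dots,V_m]\leq\delta$ for all $V_1,\dots,V_m\in B$, then $\sigma_F(B)\leq C\delta^d$.
\end{lemma}
\begin{proof}
  Let $F=\R^{dm}$. By choosing a largest minor, each subspace can be written, after a permutation of coordinates, as the row space of $(I_d\;\,A)$ with $A\in Q=[-1,1]^{d\times q}$. In each of these finitely many charts, $\sigma_F$ has a bounded density. Let $\pi(A)\in\Lambda^d\R^{dm}$ be the exterior product of the rows of $(I_d\;\,A)$. Then
  \begin{equation}
    \label{eq:phi}
    \Phi(A_1,\dots,A_m)=\pi(A_1)\wedge\dots\wedge\pi(A_m)=\det(A_2-A_1;\dots;A_m-A_1)\,,
  \end{equation}
  where the blocks on the right are stacked into a $q\times q$ matrix. On $Q^m$ we have $|\Phi|\leq C[V_1,\dots,V_m]$. Passing to the closure, it suffices to show that a compact set $B\subset Q$ with $|\Phi|\leq\delta$ on $B^m$ has Lebesgue measure at most $C\delta^d$. Assume that this measure is positive.

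  Choose a basis $w_1,\dots,w_N\in\pi(B)$ of the span of $\pi(B)$ that spans the largest volume. By Cramer's rule, each element of $\pi(B)$ has coordinates in $[-1,1]$ in this basis. Put
  \begin{displaymath}
    Z=\Big\{z\in[-1,1]^N:\;\sum z_aw_a=\pi(A)\text{ for some }A\in Q\Big\}\,.
  \end{displaymath}
  The entries of $A$ are, up to sign, coordinates of $\pi(A)$. Hence $A$ is a linear function of $z$, which is injective on $Z$ and maps $Z$ onto a superset of $B$. Thus $Z$ has dimension $dq$ and is defined by a bounded number of polynomials of bounded degree. It is covered by at most $C$ Yomdin--Gromov maps.

  Let $z(u)$ be one of these maps and let $A(u)$ be the corresponding matrix. The function
  \begin{displaymath}
    \Psi(u_1,\dots,u_m)=\Phi(A(u_1),\dots,A(u_m))
    =\sum_{a_1,\dots,a_m}\Big(\prod_{i=1}^m z_{a_i}(u_i)\Big)\,w_{a_1}\wedge\dots\wedge w_{a_m}
  \end{displaymath}
  has all derivatives up to order $q$ bounded by $C\delta$, because $|w_{a_1}\wedge\dots\wedge w_{a_m}|\leq\delta$. If $J$ is the differential of $A$ at $u$, then \eqref{eq:phi} gives
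  \begin{displaymath}
    \Psi(u,u+\tau h_2,\dots,u+\tau h_m)=\tau^q\det(Jh_2;\dots;Jh_m)+o(\tau^q),\qquad\tau\to0\,.
  \end{displaymath}
  Define the linear map $S:\R^{q^2}\to\R^{q\times q}$ by $S(h_2,\dots,h_m)=(Jh_2;\dots;Jh_m)$. Comparing with Taylor's formula, we see that the polynomial $\det\circ\,S$ is bounded by $C\delta$ on the unit ball.

  For a polynomial $\sum c_\beta y^\beta$ in orthonormal coordinates, the norm given by $\|\sum c_\beta y^\beta\|_*^2=\sum\beta!\,c_\beta^2$ does not depend on the choice of these coordinates. The determinant has squared norm $q!$. Its cofactors have no monomials in common, and each has squared norm $(q-1)!$. So the derivative of the determinant in any unit direction has squared norm $(q-1)!$. Choose orthonormal coordinates in both spaces in which $S$ is diagonal, with entries $s_i\geq0$, and write $\det=\sum c_\beta y^\beta$. Then
  \begin{displaymath}
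    \sum_\beta\beta!\,c_\beta^2=q!\,,\qquad
    \sum_\beta\beta_i\,\beta!\,c_\beta^2=\|\partial_i\det\|_*^2=(q-1)!\,,
  \end{displaymath}
  and the inequality between the arithmetic and geometric means yields
  \begin{displaymath}
    C\delta^2\geq\|\det\circ\,S\|_*^2=\sum_\beta\beta!\,c_\beta^2s^{2\beta}
    \geq q!\prod_is_i^{2/q}=q!\,|\det J|^{2(m-1)/q}\,.
  \end{displaymath}
  Hence $|\det J|\leq C\delta^d$ for all $u$. By the area formula, the image of $u\mapsto A(u)$ has measure at most $C\delta^d$. At most $C$ such images cover $B$.
\end{proof}

We need lower bounds on the determinants of all subtuples at once.

\begin{lemma}
  \label{lem:spread}
  There is $c_0>0$ with the following property. Let $\dim F=dm$ and let $V_1,\dots,V_m$ be independent with a common distribution $\nu\leq H\sigma_F$. Then, with probability at least $c_0$,
  \begin{displaymath}
    [V_I]\geq c_0H^{-(\#I-1)/q}\quad\text{for all non-empty }I\subset\{1,\dots,m\}\,.
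  \end{displaymath}
\end{lemma}
\begin{proof}
  Put $N=\binom{dm}{d}\geq m$ and extend the sample to an infinite one. We first show that
  \begin{equation}
    \label{eq:clique}
    \mathbf{P}\{[V_I]\leq\delta\text{ for all }I\subset\{1,\dots,N+1\}\text{ with }\#I=m\}\leq CH\delta^d\,.
  \end{equation}
  Represent each subspace by the exterior product of an orthonormal basis, defined up to sign. These $N+1$ vectors are linearly dependent, so one of them is a combination of the others with coefficients in $[-1,1]$. At the cost of a factor $N+1$, assume it is the last one. Fix $V_1,\dots,V_N$ with all $m$-fold determinants at most $\delta$, and let $B$ be the family of subspaces represented by such combinations. By multilinearity, all $m$-fold determinants in $B$ are at most $N^m\delta$, since the terms with a repeated factor vanish. Lemma~\ref{lem:det} gives $\nu(B)\leq CH\delta^d$, and \eqref{eq:clique} follows.

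  Call a set $I$ of $l$ indices, $2\leq l\leq m$, \emph{good} if $[V_I]>\delta^{(l-1)/(m-1)}$. By Ramsey's theorem there is $R=R(d,m)$ such that $\{1,\dots,R\}$ always contains a set $W$ of $N+1$ indices within which being good depends only on $l$. Take $\delta=c_1H^{-1/d}$ with a small $c_1\leq1$. By \eqref{eq:clique} and the union bound over $W$, with probability at least $1/2$ the $m$-subsets of $W$ are good.

  In this case fix an $m$-subset $W'$ of $W$, and let $b_l$ be the average of $\log[V_I]$ over its $l$-subsets. The Hadamard--Fischer inequality for Gram determinants reads $[V_{I\cup I'}][V_{I\cap I'}]\leq[V_I][V_{I'}]$. Averaging it shows that $b_{l+1}+b_{l-1}\leq2b_l$. Since $b_1=0$,
  \begin{displaymath}
    b_l\geq\frac{l-1}{m-1}\,b_m>\frac{l-1}{m-1}\log\delta\,,\qquad 2\leq l\leq m\,.
  \end{displaymath}
  So some $l$-subset of $W'$ is good, and therefore all of them are. By symmetry, the probability that all subsets of $\{1,\dots,m\}$ with at least two elements are good is at least $\frac12\binom{R}{m}^{-1}$. Finally, $\delta^{(l-1)/(m-1)}\geq c_1H^{-(l-1)/q}$.
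\end{proof}

\subsubsection*{Disjoint separating tuples}

Let $\mathrm{d}F$ denote integration with respect to the invariant probability measure on the $dm$-dimensional subspaces $F$ of $\R^j$. For $1\leq l\leq m$, there is a constant $\kappa_l>0$ such that
\begin{equation}
  \label{eq:bp}
  \int\sigma_F^l\,\mathrm{d}F=\kappa_l\,[V_1,\dots,V_l]^{-r}\,\sigma^l
\end{equation}
as measures on $G^l$. To see this, apply the linear Blaschke--Petkantschin formula \cite[Th.~7.2.1]{sch:wei08} to $l$ blocks of $d$ Gaussian vectors in a Euclidean space $U$. The volume spanned by all vectors is $[V_1,\dots,V_l]$ times the product of the volumes spanned by the blocks. Therefore $\sigma_U^l$ is proportional to $[V_1,\dots,V_l]^{\dim U-dl}$ times the average of $\sigma_{U'}^l$ over the $dl$-dimensional subspaces $U'\subset U$. Taking $U=F$, averaging over $F$, and comparing with the case $U=\R^j$ gives \eqref{eq:bp}.

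\begin{proposition}
  \label{prop:balanced}
  Let $\nu\leq H\sigma$ be a probability measure on $G$. There is a probability measure $\Pi$ on the separating $m$-tuples whose marginal on any $l$ coordinates is at most $CH^{(l-1)/\gamma}\nu^l$, $l=1,\dots,m$.
\end{proposition}
\begin{proof}
  Let $h\leq H$ be a density of $\nu$ and put $\bar h(F)=\int h\,\mathrm{d}\sigma_F$. A uniform $F$ containing a given $V\in G$ is spanned by $V$ and $q\geq1$ independent standard Gaussian vectors. The first of them lies in $K$ with probability $2^{-j}$. Hence the integral of $\bar h$ over $\{F:F\cap K\neq\emptyset\}$ is at least $2^{-j}$, and its integral over
  \begin{displaymath}
    \mathcal{F}=\{F:\;F\cap K\neq\emptyset,\ \bar h(F)\geq2^{-j-1}\}
  \end{displaymath}
  is at least $2^{-j-1}$. For $F\in\mathcal{F}$, the probability measure $\nu_F=h\sigma_F/\bar h(F)$ is at most $2^{j+1}H\sigma_F$.

  Put $\tau_l=c_0(2^{j+1}H)^{-(l-1)/q}$. Let $\mathcal{R}$ be the set of $m$-tuples with $[V_I]\geq\tau_{\#I}$ for all non-empty $I$, and define
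  \begin{displaymath}
    \Pi_0=\int_{\mathcal{F}}\bar h(F)\,\mathbf{1}_{\mathcal{R}}\,\nu_F^m\,\mathrm{d}F\,.
  \end{displaymath}
  A tuple from $\mathcal{R}$ that lies in $F$ spans $F$, so $\Pi_0$ is carried by separating tuples. By Lemma~\ref{lem:spread}, its mass is at least $2^{-j-1}c_0$. By \eqref{eq:bp}, its marginal on a set $I$ of $l$ coordinates is at most
  \begin{displaymath}
    \mathbf{1}_{[V_I]\geq\tau_l}\prod_{i\in I}h(V_i)\int_{\mathcal{F}}\bar h(F)^{1-l}\sigma_F^l\,\mathrm{d}F
    \leq C\tau_l^{-r}\nu^l\leq CH^{(l-1)/\gamma}\nu^l\,.
  \end{displaymath}
  It remains to normalise $\Pi_0$.
\end{proof}

\begin{proposition}
  \label{prop:matching}
  There is $c_2>0$ with the following property. Let $\eta=h\sigma$ be a probability measure on $G$ with $\eta\{h\leq H\}\geq\theta>0$. Let $s\geq(H/\theta)^{1/\gamma}$ be a multiple of $m$. Then the probability that $s$ independent subspaces with distribution $\eta$ contain fewer than $c_2\theta^ms$ disjoint separating $m$-tuples is at most $\exp(-c_2\theta^{2m}s)$.
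\end{proposition}

Here each tuple consists of $m$ different members of the sample.

\begin{proof}
  Let $\nu$ be $\eta$ conditioned on $\{h\leq H\}$, so that $\nu\leq(H/\theta)\sigma$ and $\nu\leq\eta/\theta$. Put $b=s/m$. The measure $\Pi$ from Proposition~\ref{prop:balanced} has a density $w$ with respect to $\eta^m$ that vanishes off the separating tuples. Its marginal densities satisfy
  \begin{displaymath}
    w_I\leq C_1\theta^{-m}b^{\#I-1},\qquad\emptyset\neq I\subset\{1,\dots,m\}\,.
  \end{displaymath}
  Put $\lambda=2^{-m}\theta^m/C_1$. Split the sample into $m$ groups of size $b$ and consider the $b^m$ tuples with one member from each group. Given the sample, retain each tuple independently with probability $\lambda b^{1-m}w\leq1$.

  The expected number of retained tuples is $\lambda b$. For a set $I$ of $l$ positions, $1\leq l<m$, the expected number of ordered pairs of retained tuples that agree exactly on $I$ is at most
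  \begin{displaymath}
    b^{2m-l}\lambda^2b^{2-2m}\int w_I^2\,\mathrm{d}\eta^l\leq C_1\theta^{-m}\lambda^2b=2^{-m}\lambda b\,.
  \end{displaymath}
  Thus the expected number of unordered intersecting pairs is at most $\lambda b/2$. Delete one tuple from each such pair. It follows that the largest number $M$ of disjoint separating tuples satisfies $\mathbf{E}M\geq\lambda b/2$.

  Changing one subspace changes $M$ by at most one. The bounded differences inequality \cite{mcd89} gives $\mathbf{P}\{M\leq\lambda b/4\}\leq\exp(-\lambda^2b^2/(8s))$, which implies the statement.
\end{proof}

\section{Decay of the band depths}
\label{sec:decay}

\subsubsection*{Uniform subspaces}

Condition the subspaces on $\mathcal{G}_{k,\eps}$ and reveal them one at a time. By Proposition~\ref{prop:matching}, a long block of them cannot be nearly independent given the past. This forces the conditional distributions to concentrate at a definite speed. We write $\KL$ for the relative entropy.

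\begin{theorem}
  \label{thm:uniform}
  For all $k\geq1$ and $\eps\in[0,1]$, we have $(c\rho)^k\leq p_{k,\eps}\leq(C\rho)^k$.
\end{theorem}
\begin{proof}
  The lower bound is Proposition~\ref{prop:lower}. Let $(V_1,\dots,V_k)$ have the distribution $\sigma^k$ conditioned on $\mathcal{G}_{k,\eps}$; this sequence is exchangeable. For $0\leq i<k$, let $\eta_i=h_i\sigma$ be the conditional distribution of $V_{i+1}$ given $V_1,\dots,V_i$, and put
  \begin{displaymath}
    D_i=\mathbf{E}\KL(\eta_i\|\sigma)=\mathbf{E}\log h_i(V_{i+1})\,,\qquad a_i=\exp(D_i/\gamma)\,.
  \end{displaymath}
  The chain rule gives $D_0+\dots+D_{k-1}=-\log p_{k,\eps}$. By exchangeability and the convexity of the relative entropy, $0\leq D_0\leq D_1\leq\dots\leq D_{k-1}$.

  \emph{Claim.} There is $c_3>0$ such that, if $\eps a_i^{m-1}\leq c_3$, then for some integer $s$ with $1\leq s\leq Ca_i$ either $i+s\geq k$ or $a_{i+s}\geq a_i+cs$.

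  To prove the claim, put $\alpha=2m+1$ and $\beta=2\alpha\gamma+1$. There is $u\geq0$ such that
  \begin{displaymath}
    \mathbf{P}\{\log h_i(V_{i+1})\leq D_i+1-u\}\geq\frac{\exp(-u/\beta)}{2\beta}\,.
  \end{displaymath}
  Otherwise, integration over $u$ would show that the positive part of $D_i+1-\log h_i(V_{i+1})$ has mean at most $1/2$, whereas this variable has mean one. Define
  \begin{displaymath}
    \theta=\frac{\exp(-u/\beta)}{4\beta}\,,\qquad H=\exp(D_i+1-u)\,.
  \end{displaymath}
  Then $\mathbf{E}\,\eta_i\{h_i\leq H\}\geq2\theta$. So the event $\Omega=\{\eta_i\{h_i\leq H\}\geq\theta\}$, which is determined by $V_1,\dots,V_i$, has probability at least $\theta$. Since $\eta_i\{h_i\leq H\}\leq H$, we also have $H\geq\theta$. By the choice of $\beta$,
  \begin{displaymath}
    1\leq(H/\theta)^{1/\gamma}=C_2\,\theta^{2\alpha}a_i
  \end{displaymath}
  for a constant $C_2$. Take $s=m\lceil C_3\theta^\alpha a_i\rceil$ with a sufficiently large constant $C_3\geq C_2$. Then
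  \begin{equation}
    \label{eq:s}
    (H/\theta)^{1/\gamma}\leq s\leq C\theta^\alpha a_i\,,\qquad c_2\theta^\alpha s\geq4\log2\,.
  \end{equation}
  None of these constants depends on $c_3$.

  Assume that $i+s<k$. Let $\mathcal{A}\subset G^s$ be the set of sequences with fewer than $c_2\theta^ms$ disjoint separating tuples. Let $\Lambda$ be the conditional distribution of $(V_{i+1},\dots,V_{i+s})$ given $V_1,\dots,V_i$. By exchangeability, a given tuple with distinct indices is separating with probability at most $\eps k^m/(k(k-1)\cdots(k-m+1))\leq m^m\eps$. Markov's inequality and \eqref{eq:s} yield
  \begin{displaymath}
    1-\mathbf{E}\Lambda(\mathcal{A})\leq\frac{m^m\eps s^m}{c_2\theta^ms}
    \leq C\theta^{\alpha-m}\eps a_i^{m-1}\leq\frac\theta2
  \end{displaymath}
  if $c_3$ is small enough. Hence $\mathbf{E}[\mathbf{1}_\Omega\Lambda(\mathcal{A})]\geq\theta/2$.

  On $\Omega$, Proposition~\ref{prop:matching} gives $\eta_i^s(\mathcal{A})\leq\exp(-c_2\theta^{2m}s)$. The data processing inequality for the indicator of $\mathcal{A}$ therefore implies
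  \begin{displaymath}
    \KL(\Lambda\|\eta_i^s)\geq\mathbf{1}_\Omega\Lambda(\mathcal{A})\,c_2\theta^{2m}s-\log2\,.
  \end{displaymath}
  By \eqref{eq:s}, the expectation of the right-hand side is at least $c_2\theta^\alpha s/4$. On the other hand, all marginals of $\Lambda$ equal $\eta_i$, so the chain rule gives
  \begin{displaymath}
    \mathbf{E}\KL(\Lambda\|\eta_i^s)=\sum_{l=0}^{s-1}(D_{i+l}-D_i)\leq s(D_{i+s}-D_i)\,.
  \end{displaymath}
  Thus $D_{i+s}-D_i\geq c_2\theta^\alpha/4$. Using \eqref{eq:s} once more, $a_{i+s}-a_i\geq c\theta^\alpha a_i\geq cs$. The claim is proved.

  Now fix $i<k$ with $\eps a_i^{m-1}\leq c_3$. By monotonicity, the claim applies at all indices up to $i$. Start at zero and make the steps provided by the claim. Let $i'$ be the last index reached that does not exceed $i$. Summing the increments gives $a_i\geq a_{i'}\geq ci'$. The next step passes $i$, so $i+1\leq i'+Ca_{i'}\leq Ca_i$.

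  With $k_\eps=\eps^{-1/(m-1)}$ and $k_0=\infty$, we conclude that, for all $i<k$,
  \begin{displaymath}
    a_i\geq c\min(i+1,k_\eps)\geq c\,\frac{i+1}{k}\,\min(k,k_\eps)\,.
  \end{displaymath}
  Since $k!/k^k\geq\exp(-k)$,
  \begin{displaymath}
    p_{k,\eps}=\prod_{i=0}^{k-1}a_i^{-\gamma}\leq\big(C\min(k,k_\eps)^{-\gamma}\big)^k\leq(C\rho)^k\,.
  \end{displaymath}
\end{proof}

\subsubsection*{Band depth and time share}

Let $P$ have a density $\varphi$ on $\mathbb{E}$, and let $L\geq1$. We use the upper condition
\begin{equation}
  \label{eq:U}
  \varphi(x)\leq\prod_{t\in T}L\exp(-|x(t)|/L)\,,\qquad x\in\mathbb{E}\,,
\end{equation}
and the lower condition at a function $f$,
\begin{equation}
  \label{eq:L}
  \varphi(x)\geq L^{-k}\quad\text{if }\max_{t\in T}|x(t)-f(t)|\leq1/L\,.
\end{equation}
Neither condition requires symmetry or independence of the values at different time points.

\begin{theorem}
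  \label{thm:depth}
  Let $m\geq2$ and $j>dm$. There are constants $c,C>0$, depending only on $d,m,j,L$, such that the following holds for all $k\geq1$ and $\eps\in[0,1]$.
  \begin{enumerate}
  \item If \eqref{eq:U} holds, then for every $f\in\mathbb{E}$
    \begin{displaymath}
      \bd^{(j)}_{m,\eps}(f;P)^{1/k}\leq C(\eps+k^{1-m})^{d/(j-dm)}\,.
    \end{displaymath}
  \item If \eqref{eq:L} holds at $f$, then
    \begin{displaymath}
      \bd^{(j)}_{m,\eps}(f;P)^{1/k}\geq c(\eps+k^{1-m})^{d/(j-dm)}\,.
    \end{displaymath}
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $X_t$ be the matrix with columns $\xi_i(t)-f(t)$ and let $V_t$ be its row space. Under \eqref{eq:L}, the joint density of $X_1,\dots,X_k$ is at least $L^{-jk}$ on the product of the balls $\{\|X_t\|\leq1/L\}$. By Proposition~\ref{prop:dual}, $\bd^{(j)}_{m,\eps}(f;P)\geq c^kp_{k,\eps}$, and the second statement follows from Theorem~\ref{thm:uniform}.

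  For the first statement we may assume that $\eps\leq2^{-m}$, since otherwise it holds trivially for a large $C$. Let $T'$ be the set of $t$ such that $f(t)\in\conv\{\xi_1(t),\dots,\xi_j(t)\}$. No tuple with $t_1\notin T'$ belongs to the time-share. Hence, on the event in question, $k'=\#T'\geq(1-\eps)k\geq k/2$ and $(V_t)_{t\in T'}\in\mathcal{G}_{k',2^m\eps}$ almost surely.

  Put $S_t=\sum_i|\xi_i(t)|$. By \eqref{eq:U}, the joint density of the matrices is at most $\prod_tL^j\exp(-S_t/L)$, and each factor has integral at most $C$. If $t\in T'$, then $|f(t)|\leq S_t$ and $\|X_t\|\leq(j+1)S_t$, so that
  \begin{displaymath}
    \exp(-S_t/L)\leq\exp\Big(-\frac{|f(t)|}{2L}\Big)\exp\Big(-\frac{\|X_t\|}{2(j+1)L}\Big)\,.
  \end{displaymath}
  The last factor is integrable and depends only on the norm of $X_t$. The contribution of a given set $T'$ is therefore at most
  \begin{equation}
    \label{eq:decay}
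    C^kp_{k',2^m\eps}\prod_{t\in T'}\exp\Big(-\frac{|f(t)|}{2L}\Big)\,.
  \end{equation}
  By Theorem~\ref{thm:uniform}, $p_{k',2^m\eps}\leq C^k\rho^{k'}$ with $\rho=\rho(k,\eps)$. If $\eps=0$, then $k'=k$. Otherwise $\rho\geq\eps^{d/r}$ gives $\rho^{k'-k}\leq\eps^{-\eps dk/r}\leq C^k$. Summing over at most $2^k$ sets $T'$ finishes the proof.
\end{proof}

In particular, permitting up to $k$ exceptional tuples changes the bounds only by a factor $e^{O(k)}$.

\begin{corollary}
  \label{cor:volume}
  If \eqref{eq:U} holds and \eqref{eq:L} holds at some function, then the expected Lebesgue measure of $\band_m(\xi_1,\dots,\xi_j)$ lies between $(ck^{-\gamma})^k$ and $(Ck^{-\gamma})^k$.
\end{corollary}
\begin{proof}
  By Fubini's theorem, this expectation is the integral of $\bd_m^{(j)}(f;P)$ over $f\in\mathbb{E}$. For the upper bound, integrate \eqref{eq:decay} with $\eps=0$ and $T'=T$. For the lower bound, note that \eqref{eq:L} holds with $2L$ in place of $L$ at all functions within uniform distance $1/(2L)$ of the given one.
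\end{proof}

\subsubsection*{Empirical depth}

For a sample $\xi_1,\dots,\xi_n$ from $P$ with $n>j$, the empirical depth $\bd_m^{(j)}(f;\xi_1,\dots,\xi_n)$ is the fraction of the $j$-element subsamples whose $m$-band contains $f$. It is uniformly consistent for fixed $k$ and absolutely continuous $P$, see \cite[Th.~2]{cas:mol}. The next result identifies the sample size at which it first distinguishes between the sampled functions.

\begin{theorem}
  \label{thm:empirical}
  Let $m\geq2$ and $j>dm$. Assume that \eqref{eq:U} holds and that \eqref{eq:L} holds at some $f$. Consider the event that $\xi_1,\dots,\xi_n$ all have the same empirical depth.
  \begin{enumerate}
  \item If $j<n\leq(ck^{\gamma/(j+1)})^k$, its probability is at least $1-\exp(-k)$.
  \item If $n\geq(Ck^{\gamma/(j+1)})^k$, its probability is at most $\exp(-k)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Each sampled function belongs to the bands that it helps to generate, so its depth is at least $j/n$. The function with the largest first coordinate at $t=1$ is almost surely unique and has depth exactly $j/n$. Hence, almost surely, the depths differ if and only if some sampled function lies in the $m$-band of $j$ others. By Theorem~\ref{thm:depth}, this has probability at most $n^{j+1}(Ck^{-\gamma})^k$, which proves the first statement.

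  Let $\mathcal{B}$ be the set of $(x_0,\dots,x_j)\in\mathbb{E}^{j+1}$ such that $\max_t|x_0(t)-f(t)|\leq1/(2L)$ and the matrices with columns $2L(x_i(t)-x_0(t))$ form an element of the set $\mathcal{X}$ from Proposition~\ref{prop:lower}. On $\mathcal{B}$ we have $x_0\in\band_m(x_1,\dots,x_j)$, and \eqref{eq:L} yields $P^{j+1}(\mathcal{B})\geq(ck^{-\gamma})^k$. Furthermore, on $\mathcal{B}$,
  \begin{displaymath}
    |x_1(t)+\dots+x_j(t)-jx_0(t)|\leq Ck^{-(m-1)/r},\qquad t\in T\,.
  \end{displaymath}
  Since $\varphi\leq L^k$, each section of $\mathcal{B}$ obtained by fixing $j$ of the functions has $P$-measure at most $(Ck^{-\gamma})^k$.

  Take $j+1$ disjoint groups of $N=\lceil k^{\gamma k/(j+1)}\rceil$ sampled functions. Let $M$ count the tuples in $\mathcal{B}$ whose $i$th entry comes from the $i$th group. Then $\mathbf{E}M\geq c^k$. Of two different tuples, the second contains a function that is absent from the first. Conditioning on all other functions shows that
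  \begin{displaymath}
    \mathbf{E}M^2\leq\big(1+N^{j+1}(Ck^{-\gamma})^k\big)\,\mathbf{E}M\leq C^k\,\mathbf{E}M\,.
  \end{displaymath}
  So $\mathbf{P}\{M>0\}\geq(\mathbf{E}M)^2/\mathbf{E}M^2\geq c_4^k$ for a constant $c_4>0$. A sample of size $(Ck^{\gamma/(j+1)})^k$ permits $\lceil kc_4^{-k}\rceil$ independent repetitions of this experiment. All of them fail with probability at most $\exp(-k)$.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[Signal and noise]
  Let $\xi(t)=\zeta(t)+Z_t$, where $\zeta$ is any random function with $|\zeta(t)|\leq b$ for all $t$. Let the errors $Z_t$ be centred Gaussian vectors with a fixed non-singular covariance matrix, independent of each other and of $\zeta$. If $\psi$ is their density, then
  \begin{displaymath}
    \varphi(x)=\mathbf{E}\prod_{t\in T}\psi(x(t)-\zeta(t))\,.
  \end{displaymath}
  Thus \eqref{eq:U} holds, and \eqref{eq:L} holds at every $f$ bounded by $b$, with $L$ independent of $k$. All such $f$ have depth $k^{-\gamma k}e^{O(k)}$, however smooth the signal is. For real-valued functions, the depths $\bd_2^{(4)}$ and $\bd_2^{(5)}$ used in \cite{cas:mol} have $\gamma=1/2$ and $\gamma=1/3$. The smallest admissible choice $j=dm+1$ has $\gamma=d(m-1)$. We have not determined the constants in $e^{O(k)}$, so these statements concern fine grids rather than the short series analysed in \cite{cas:mol}.
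\end{example}

\begin{example}[Vanishing noise]
  Absolute continuity alone implies no decay. Let $\zeta$ be a polynomial of degree $m-1$ with independent standard Gaussian coefficients in $\R^d$, and let $k\geq m$. By Wendel's formula \cite{wen62}, with probability at least $2^{-dm}$ the origin is interior to the convex hull of $j$ independent copies of the coefficient vector. Vandermonde matrices are invertible, so the same then holds for the values at any $m$ distinct time points, and this persists under small perturbations. Hence, for each $k$, adding Gaussian errors of a sufficiently small variance leaves the zero function with depth at least $2^{-dm-1}$. Some condition that is uniform in $k$, such as \eqref{eq:U}, is therefore needed for \eqref{eq:main}.
\end{example}

\begin{thebibliography}{99}

\bibitem{alo:spe} Alon N, Spencer JH (2016) The probabilistic method, 4th edn. Wiley, Hoboken

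\bibitem{bar01} B\'ar\'any I (2001) A note on Sylvester's four-point problem. Studia Sci Math Hungar 38:73--77

\bibitem{bin:nov21} Binyamini G, Novikov D (2021) The Yomdin--Gromov algebraic lemma revisited. Arnold Math J 7:419--430

\bibitem{bri92} Brightwell G (1992) Random $k$-dimensional orders: width and number of linear extensions. Order 9:333--342

\bibitem{cas:mol} Cascos I, Molchanov I (2017) Band depths based on multiple time instances. arXiv:1703.09269

\bibitem{chak:chaud14} Chakraborty A, Chaudhuri P (2014) On data depth in infinite dimensional spaces. Ann Inst Statist Math 66:303--324

\bibitem{dey15} Dey SS, Molinaro M, Wang Q (2015) Approximating polyhedra with sparse inequalities. Math Program 154:329--352

\bibitem{gre22} Gressman PT (2022) Geometric averaging operators and nonconcentration inequalities. Anal PDE 15:85--122. arXiv:1906.04599

\bibitem{kuel:zin13} Kuelbs J, Zinn J (2013) Concerns with functional depth. ALEA Lat Am J Probab Math Stat 10:831--855

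\bibitem{lop:rom09} L\'opez-Pintado S, Romo J (2009) On the concept of depth for functional data. J Amer Statist Assoc 104:718--734

\bibitem{mcd89} McDiarmid C (1989) On the method of bounded differences. In: Surveys in combinatorics 1989. Cambridge University Press, Cambridge, pp 148--188

\bibitem{mor:sax16} Morris R, Saxton D (2016) The number of $C_{2\ell}$-free graphs. Adv Math 298:534--580

\bibitem{rag:tan12} Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms, pp 373--387

\bibitem{sch:wei08} Schneider R, Weil W (2008) Stochastic and integral geometry. Springer, Berlin

\bibitem{wen62} Wendel JG (1962) A problem in geometric probability. Math Scand 11:109--111

\end{thebibliography}

\end{document}
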